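# Uncapacitated lot-sizing on a tree: when mixing sets suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

For uncapacitated lot-sizing on a scenario tree, with positive demands and a variable initial stock, we determine the instances whose convex hull is given by mixing inequalities. They are the instances that avoid one configuration of three nodes. For them the $(Q,S_Q)$ inequalities already suffice, and separation takes quadratic time. We then show that if this configuration is allowed, one random period followed by one deterministic period can encode any linear system with bounded variables. In particular every positive vector occurs, up to scaling, among the production coefficients of a facet of some such instance.

**Keywords:** Lot-Sizing, Scenario Tree, Mixing Sets, Convex Hull.

## 1 Introduction

In their study of lot-sizing on a tree, Di Summa and Wolsey [4] proved that the $(Q,S_Q)$ inequalities of Guan et al. [7] are dominated by mixing inequalities. They also found an uncapacitated instance on four nodes with the facet

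$$s_0+\tfrac38x_1+\tfrac{25}8y_1+5y_2+3y_3\ge 13,$$

which does not come from their mixing sets. To our knowledge, the convex hull has been described in the original variables only for a path [1] and for a single random period [5] (see [2] for constant capacities). For general trees there are further valid inequalities [6], polynomial algorithms [8] and tight extended formulations [14]. Our aim is to identify the feature of an instance that causes facets like the one above, and to see how complicated such facets can be.

In Section 2 we recall the model and define an *interlacing triple*. This consists of two nodes of one scenario and a node on another branch whose cumulative demand lies strictly between theirs. In Section 3 we show that every nontrivial facet whose support contains no such triple is given by a $(Q,S_Q)$ inequality. This covers paths and single random periods, and it gives the convex hull for trees of every shape with suitably ordered demands.

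In Section 4 we prove the converse for positive demands. Thus the pattern in the example of [4] is then the only obstruction. A characterization in the same spirit, for a different set arising from chance constraints, is given in [10].

Finally in Section 5 we consider trees made of many copies of the two branches of that example. We show that their convex hulls encode arbitrary linear systems with bounded variables, with only linear growth in size. Universality results of this kind are known for three-way transportation polytopes [3] and local marginal polytopes [13].

## 2 The Model and Its Mixing Sets

Let $T=(V,A)$ be an out-tree with $n$ nodes and root $0$. We give the root a dummy predecessor $-1$ and put $V^+=V\cup\{-1\}$. We write $p(v)$ for the predecessor of $v$, $D(v)$ for its direct successors, and $T(v)$ for the set formed by $v$ and all its successors. The node set of the path from $u$ to $v$ is $P(u,v)$, with $P(0,-1)=\emptyset$. Nodes $v,w$ are *unrelated* if $w\notin T(v)$ and $v\notin T(w)$. The last common node of $P(0,v)$ and $P(0,w)$ is $\mu(v,w)$.

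Each $v\in V$ has a demand $d_v\ge0$, a production variable $x_v$ and a set-up variable $y_v$. The initial stock is a variable $s$. For $v\in V^+$ let

$$b_v=\sum_{u\in P(0,v)}d_u,\qquad B_v=\max_{u\in T(v)}b_u,\qquad L_v=s+\sum_{u\in P(0,v)}x_u .$$

The stock at $v$ is $L_v-b_v$. For a constant $M>B_0$, the feasible set is

$$X=\{(s,x,y):\ L_v\ge b_v\ \ (v\in V^+),\quad 0\le x_v\le My_v,\ y_v\in\{0,1\}\ \ (v\in V)\}.$$

Its convex hull is a full-dimensional polyhedron. The inequalities $s\ge0$, $x_v\ge0$, $x_v\le My_v$ and $y_v\le1$, and the facets they define, are called *trivial*.

### Mixing and $(Q,S_Q)$ Inequalities

For $v\in V^+$ and $U\subseteq V$, put

$$\sigma=L_v-b_v+\sum_{u\in U}x_u,\qquad \zeta_w=\sum_{u\in P(0,w)\setminus(P(0,v)\cup U)}y_u .$$

The relaxations of [4, Propositions 2 and 3] are the mixing sets defined by $\sigma\ge0$ and by $\sigma+M\zeta_w\ge b_w-b_v$, $\zeta_w\in\mathbb Z_+$ for all $w$ with $b_w>b_v$. By [9], the convex hull of such a set is given by $\zeta\ge0$ and the *mixing inequalities*

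$$\sigma\ge\sum_{i=1}^k(b_{w_i}-b_{w_{i-1}})(1-\zeta_{w_i}),\tag{1}$$

where $k\ge0$, $w_0=v$ and $b_{w_0}<\dots<b_{w_k}$. In (1) the coefficient of $s$ is 1 and those of $x$ are integers.

Now let $Q=\{q_1,\dots,q_k\}$ be pairwise unrelated nodes with $b_{q_1}<\dots<b_{q_k}$, such that $\{i:q_i\in T(u)\}$ is an interval for every $u$. Let $V_Q=\bigcup_iP(0,q_i)$. For $u\in V_Q$, let $m(u)$ be the last node of $Q$ in $T(u)$, and let $\rho(u)$ be the node of $Q$ just before the first one in $T(u)$. If there is no such node, put $b_{\rho(u)}=-\infty$. For $S_Q\subseteq V_Q$, the *$(Q,S_Q)$ inequality* is

$$s+\sum_{u\in S_Q}x_u+\sum_{u\in V_Q\setminus S_Q}\bigl(b_{m(u)}-\max\{b_{p(u)},b_{\rho(u)}\}\bigr)y_u\ge b_{m(0)}.\tag{2}$$

**Proposition 1** [7], [4, Proposition 7] *Inequality (2) is valid for $X$, and it is implied by a mixing inequality together with $y\ge0$.*

### Interlacing and Supports

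We call $(v,w,u)$ an *interlacing triple* if

$$u\in T(v),\qquad w\text{ is unrelated to }v,\qquad b_v<b_w<b_u.$$

In the example of [4], nodes $1,2,3$ form such a triple, with cumulative demands $6,11,14$. If the $b_v$ are distinct, there is no interlacing triple exactly when sorting $V$ by increasing $b_v$ gives a prefix ordering of the tree.

Let $F$ be a nontrivial facet of $\operatorname{conv}(X)$, defined by

$$hs+\sum_{v\in V}(c_vx_v+f_vy_v)\ge\delta.\tag{3}$$

We call the left-hand side the *cost*, and the points of $X\cap F$ *optimal*. The *support* of $F$ is $V_F=\{v\in V:(c_v,f_v)\ne(0,0)\}$.

**Lemma 2** *We have $h>0$ and $c,f\ge0$, and $V_F$ is the node set of a subtree containing the root.*

**Proof:** We show that otherwise some trivial inequality is tight at all optimal points.

If $c_v<0$ this holds for $x_v\le My_v$, and if $f_v<0$ it holds for $y_v\le1$. So $c,f\ge0$. Also $h\ge0$, because $s$ can be increased freely. If $V_F=\emptyset$, then $s=0$ at all optimal points. If $h=0$, the point $(B_0,0,0)$ has cost zero, so all optimal points have $x_u=0$ for $u\in V_F$.

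Finally suppose that $u\in V_F$ and $v\in P(0,u)\setminus V_F$. Setting $(x_v,y_v)=(M,1)$ and $(x_u,y_u)=(0,0)$ preserves feasibility, and it lowers the cost if $x_u>0$. So again $x_u=0$ at all optimal points. □

## 3 Facets without Interlacing

In this section $F$ is a nontrivial facet whose support contains no interlacing triple. We look for a $(Q,S_Q)$ inequality that is tight at all optimal points. This way of identifying facets goes back to Lovász [11]; see [12] for its use in lot-sizing.

Any solution on the subtree $V_F$ extends to $V$ at no cost, by setting $(x_v,y_v)=(M,1)$ elsewhere. So optimal points restrict to optimal points on $V_F$. Moreover a $(Q,S_Q)$ inequality of the subtree is also one of $T$. We may therefore delete the other nodes and assume that $V=V_F$.

Let $Z=\{v\in V:c_v=0\}$, so that $f_v>0$ for $v\in Z$. For each fixed $y$, the optimal points satisfying $x_v=My_v$ for all $v\in Z$ form a possibly empty polytope. We call the vertices of these polytopes *basic* points.

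**Lemma 3** *Every basic point has the following properties.*

*(a) If $v\in Z$ and $y_v=1$, then $L_{p(v)}<B_v$.*

*(b) If $v\in V\setminus Z$ and $x_v>0$, then $L_v\le B_v$. Also $s\le B_0$.*

*(c) If $v\in V^+$ and $L_v<M$, then $L_v=L_w=b_w$ for some $w\in V^+$.*

**Proof:** If (a) fails, setting $x_v=y_v=0$ lowers the cost. If (b) fails, so does a small decrease of $x_v$ or $s$.

For (c), let $W=\{w\in V^+:L_w=L_v\}$, and suppose that $L_w>b_w$ for all $w\in W$. Add $\varepsilon\mathbf 1[-1\in W]$ to $s$. For each $u\in V\setminus Z$, add $\varepsilon(\mathbf 1[u\in W]-\mathbf 1[p(u)\in W])$ to $x_u$. A variable $x_u$ that changes has $L_u\ne L_{p(u)}$, and hence $0<x_u<M$ by (b).

If $P(0,w)$ contains a node of $Z$ that is set up, then $L_w\ge M$, so the demand constraint at $w$ is slack. At every other node $w$, including $v$, the value $L_w$ changes by $\varepsilon\mathbf 1[w\in W]$. Thus the perturbation is nonzero and is feasible for small $\varepsilon$ of either sign. The perturbed points are then optimal, which is impossible at a basic point. □

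The next lemma will allow us to write certain shortfalls $(\beta-L_u)^+$ as linear functions on the basic points. For $u\in V^+$ let

$$\Lambda(u)=\{b_u\}\cup\{B_v:v\in D(u)\}.$$

The smallest element of this set is $b_u$ and the largest is $B_u$.

**Lemma 4** *Let $\beta^-<\beta$ be consecutive elements of $\Lambda(u)$. There is a node $v\in D(u)$, with $B_v=\beta$ and $b_v\ge\beta^-$, such that all basic points satisfy*

$$(\beta-L_u)^+=\begin{cases}x_v+(B_v-L_v)^+&\text{if }v\notin Z,\\[2pt] (\beta-\beta^-)y_v+(B_v-L_v)^++(\beta^--L_u)^+&\text{if }v\in Z.\end{cases}\tag{4}$$

**Proof:** Let $J=\{v\in D(u):B_v=\beta\}$. We first draw two conclusions from the absence of interlacing.

Every $v\in J$ has $b_v\ge\beta^-$. This is clear if $\beta^-=b_u$. Otherwise $\beta^-$ is the cumulative demand of a node unrelated to $v$, so it cannot lie strictly between $b_v$ and $B_v$.

Next we claim that

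$$\beta^-<b_w<\beta\quad\Longrightarrow\quad w\in T(v)\text{ for some }v\in J.\tag{5}$$

Such a node has $b_u<b_w<B_u$. It is therefore neither on $P(-1,u)$ nor unrelated to $u$. So $w\in T(v)$ for some $v\in D(u)$, and $B_v>\beta^-$ gives $B_v\ge\beta$. If $B_v>\beta$, then $b_v<\beta<B_v$, while $\beta$ is the cumulative demand of a node unrelated to $v$. This is excluded, and (5) follows.

Suppose that $J$ contains a node $v\notin Z$. Then (4) is immediate if $x_v=0$, and it follows from Lemma 3(b) if $x_v>0$.

Now let $J\subseteq Z$. It suffices to find $v\in J$ such that $L_u\le\beta^-$ at every basic point with $y_v=1$. At these points $L_v\ge M$, so both sides of (4) equal $\beta-L_u$. At the points with $y_v=0$ we have $L_u=L_v\ge b_v\ge\beta^-$, and (4) holds again.

Assume then that for each $v\in J$ some basic point has $y_v=1$ and $L_u=\lambda_v>\beta^-$. Let $g_v(\lambda)$ be the minimum cost incurred on $T(v)$ when $L_u=\lambda$. The function $g_v$ is nonincreasing. It is at most $f_v$, because one can produce $M$ at $v$. The optimality of the chosen point gives $g_v(\lambda_v)=f_v$. Hence $g_v(\lambda)=f_v$ for all $v\in J$, where $\lambda=\min_{v\in J}\lambda_v$.

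Take a basic point with $L_u=\lambda$. For every $v\in J$, set $(x_v,y_v)=(M,1)$ and set the other variables of $T(v)$ to zero. The new point is optimal, so it is a convex combination of basic points with the same $y$. One of them has $L_u\ge\lambda>\beta^-$, and it has $L_u<\beta$ by Lemma 3(a). By Lemma 3(c), some node $w$ satisfies $L_w=b_w=L_u$ at this point. But (5) gives $L_w\ge M$, a contradiction. □

We can now identify the facet.

**Proposition 5** *For any nonnegative demands, a nontrivial facet of $\operatorname{conv}(X)$ whose support contains no interlacing triple is defined by a $(Q,S_Q)$ inequality.*

**Proof:** We have $B_0>0$, as otherwise $s=0$ on $F$. By Lemma 3(b), all basic points satisfy

$$s+(B_{-1}-L_{-1})^+=B_0 .$$

Apply (4) repeatedly, until all remaining shortfalls have the form $(b_u-L_u)^+$ and so vanish. At a fixed node $u$ the value of $\beta$ decreases with each application. Hence the process ends, and no node is selected twice by Lemma 4. The selected nodes form a subtree $V'$ containing the root. Writing $\beta_v^-$ for the value of $\beta^-$ when $v$ is selected, we obtain

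$$s+\sum_{v\in V'\setminus Z}x_v+\sum_{v\in V'\cap Z}(B_v-\beta^-_v)y_v=B_0\tag{6}$$

at all basic points. Any optimal point becomes a convex combination of basic points when $x_v$ is raised to $My_v$ for $v\in Z$. These variables do not occur in (6), so (6) holds on $F$.

It remains to recognize (6) as (2) written with equality. Let $Q$ be the set of leaves of $V'$ and let $S_Q=V'\setminus Z$. Order the selected direct successors of each node by increasing $B_v$. This induces an order on $Q$ with the required interval property.

A selected node $v$ is in $Q$ exactly when $B_v=b_v$. Otherwise its last selected direct successor has the same value of $B$. Hence $b_{m(v)}=B_v$ for all $v\in V'$. Note also that $B_v>b_{p(v)}$ for all $v\in V'$.

Suppose that $v$ is immediately preceded by a selected sibling $v'$. Then $\rho(v)=m(v')$ and

$$b_{p(v)}<b_{\rho(v)}=B_{v'}=\beta^-_v\le b_v.\tag{7}$$

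Every $q\in Q\cap T(v)$ has $b_q>B_{v'}$. Indeed $b_q=B_v$ if $q=v$, and $b_q>b_{p(q)}\ge b_v$ otherwise. It follows that $b$ increases strictly along $Q$. By (7), the coefficients of $y_v$ in (2) and (6) agree.

Suppose instead that $v$ is the first selected direct successor of $p(v)$. Then $v=0$ or $b_{\rho(v)}=b_{\rho(p(v))}$. Induction from the root, using (7), gives $b_{\rho(v)}\le b_{p(v)}\le b_v$. If $v\in Z$, then $\beta_v^-=b_{p(v)}$, because no further sibling was selected. So the coefficients agree here too.

Thus a $(Q,S_Q)$ inequality is tight on the facet $F$, and therefore defines it. □

**Example 1** *Let $D(0)=\{1,4\}$, $D(1)=\{2,3\}$, $D(4)=\{5,6\}$ and $b_v=v+1$. There is no interlacing triple. For costs with full support and $Z=\{4,6\}$, Lemma 4 gives*

$$(7-L_0)^+=3y_4+(7-L_4)^++(4-L_0)^+,$$

*where $(7-L_4)^+=y_6+x_5$ and $(4-L_0)^+=x_1+x_3$. The resulting inequality is*

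$$s+x_0+x_1+x_3+3y_4+x_5+y_6\ge7,$$

*which is (2) for $Q=\{3,5,6\}$ and $S_Q=\{0,1,3,5\}$.*

## 4 When the Mixing Sets Suffice

We now show that, for positive demands, a single interlacing triple forces a fractional production coefficient.

**Proposition 6** *Suppose that some interlacing triple $(v,w,u)$ has $b_v>b_{\mu(v,w)}$. Then $\operatorname{conv}(X)$ has a facet (3) in which some production coefficient lies strictly between $0$ and $h$.*

**Proof:** Let $\mu=\mu(v,w)$. We may replace $v$ by the first node of $P(\mu,v)$ whose cumulative demand exceeds $b_\mu$. Let $v'$ follow $v$ on $P(v,u)$, and let $w'$ follow $\mu$ on $P(\mu,w)$. Put $W=P(0,u)\cup P(0,w)$.

We consider points with $(x_i,y_i)=(M,1)$ for $i\notin W$, with $x_i=y_i=0$ for $i\in W\setminus\{v,v',w'\}$, and with $x_i=My_i$ for $i=v',w'$. Five such points are listed below, where $\kappa=\frac12(b_v+b_u-b_\mu-b_w)>0$.

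| | $s$ | $x_v$ | $y_v$ | $y_{v'}$ | $y_{w'}$ |
|---|---|---|---|---|---|
| $z^1$ | $b_\mu$ | $b_u-b_\mu$ | 1 | 0 | 1 |
| $z^2$ | $b_w$ | 0 | 0 | 1 | 0 |
| $z^3$ | $b_v$ | 0 | 1 | 1 | 1 |
| $z^4$ | $b_u$ | 0 | 0 | 0 | 0 |
| $z^*$ | $\frac12(b_\mu+b_w)$ | $\kappa$ | $\frac12$ | $\frac12$ | $\frac12$ |

The first four lie in $X$. Suppose that $z^*$ is a convex combination of points of $X$. Each of these has $y_i=0$ on $W\setminus\{v,v',w'\}$, and so satisfies

$$s\ge b_\mu+(b_w-b_\mu)(1-y_{w'}),\qquad s+x_v\ge b_v+(b_u-b_v)(1-y_{v'}).$$

Both inequalities are tight at $z^*$, and hence at each point of the combination. So each point has $s\in\{b_\mu,b_w\}$ and $s+x_v\in\{b_v,b_u\}$. These two sets are disjoint, which forces $x_v>0$ and $y_v=1$. This contradicts $y^*_v=\frac12$.

Therefore $z^*$ violates some facet-defining inequality (3). The point $\frac12(z^1+z^2)$ arises from $z^*$ by increasing $x_v$ by $\frac12(b_w-b_v)$, so $c_v>0$. The point $\frac12(z^3+z^4)$ arises from $z^*$ by moving the amount $\kappa$ from $x_v$ to $s$, so $h>c_v$. □

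**Theorem 7** *Suppose that $d_v>0$ for all $v\in V$. The following are equivalent.*

*(i) There is no interlacing triple.*

*(ii) The trivial and $(Q,S_Q)$ inequalities describe $\operatorname{conv}(X)$.*

*(iii) The trivial and mixing inequalities describe $\operatorname{conv}(X)$.*

*(iv) Every nontrivial facet, scaled so that $h=1$, has integer production coefficients.*

**Proof:** Proposition 5 gives (i)⇒(ii), and Proposition 1 gives (ii)⇒(iii). The form of (1) and full dimensionality give (iii)⇒(iv). With positive demands every interlacing triple has $b_v>b_{\mu(v,w)}$, so Proposition 6 gives (iv)⇒(i). □

Mixing inequalities can be strictly stronger than $(Q,S_Q)$ inequalities [4]. Theorem 7 shows that, for positive demands, the two families nevertheless give the convex hull on exactly the same instances.

If zero demands are allowed, Propositions 5 and 6 still settle every instance except those that have interlacing triples, all with $b_v=b_{\mu(v,w)}$. We do not classify these.

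**Corollary 8** *The trivial and mixing inequalities describe $\operatorname{conv}(X)$ for all positive demands on $T$ if and only if $T$ is a path with any number of leaves attached to its last node.*

**Proof:** These are precisely the trees in which any two unrelated nodes are both leaves, and such trees have no interlacing triple. In any other tree there are unrelated nodes $v,w$ and a node $u\in D(v)$. Extend the tree order to a linear order in which $v<w<u$, and take the ranks as cumulative demands. □

**Corollary 9** *If there is no interlacing triple, separation over $\operatorname{conv}(X)$ takes $O(n^2)$ arithmetic operations.*

**Proof:** For $u\in V^+$ put $\psi(u,u)=0$. For $v\in D(u)$ and $w\in T(v)$ put

$$\psi(u,w)=\psi(v,w)+\min\Bigl\{x_v,\ \min_{w'}\bigl[(b_w-b_{w'})y_v+\psi(u,w')\bigr]\Bigr\},$$

where $w'$ ranges over the nodes of $T(u)\setminus T(v)$ with $b_{w'}<b_w$. We evaluate this from the leaves upwards, and for fixed $u$ by increasing $b_w$. Each $\psi(u,w)$ is a minimum of linear forms.

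Induction in the same order, distinguishing $y_v=0$ and $y_v=1$, gives $\psi(u,w)\ge(b_w-L_u)^+$ on $X$. So each condition $s+\psi(-1,w)\ge b_w$ represents a family of valid linear inequalities. These include every inequality built in Proposition 5: at each use of (4) take $w=m(v)$, and take $w'=\rho(v)$ if $v$ has a preceding selected sibling and $w'=u$ otherwise.

It therefore suffices to check these conditions and the trivial inequalities. A pair $(w,w')$ is examined only for $u=\mu(w,w')$, with $u=-1$ if $w'=-1$. This gives the time bound. □

## 5 Two-Period Fans

By a *fan* we mean a tree formed by a root and paths of one or two nodes, called *legs*, attached to it. All uncertainty is then resolved in one step. The example of [4] is a fan with one leg of each length. We show that with more legs one can encode arbitrary linear systems with bounded variables.

A point of $\operatorname{conv}(X)$ is the expectation of a random point of $X$. The idea is that fixing the expected values on a leg imposes a linear constraint on the distribution of $s$.

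### Legs as Linear Constraints

Fix a grid $2=t_0<t_1<\dots<t_{2K}$ and let $\omega=1/(2K+1)$. Let $\bar s$ and $\Pi_j$ be the expectations of $s$ and $(t_j-s)^+$ when $s$ is uniform on the grid. For unknowns $\pi_0,\dots,\pi_{2K}$ write

$$\Delta_j=\frac{\pi_j-\pi_{j-1}}{t_j-t_{j-1}}\qquad(1\le j\le 2K).$$

We consider systems consisting of the equations

$$\pi_j=0\quad\text{for all even }j\tag{8}$$

and any number of constraints of the form

$$\pi_i-\pi_j+\pi_l+(t_j-t_i)(\Delta_i+\Delta_l)\le\delta,\qquad 1\le i<j<l\le2K.\tag{9}$$

With such a system we associate a fan with positive demands and a point $\bar z=(\bar s,\bar x,\bar y)$. The root has $b_0=1$ and $\bar x_0=\bar y_0=0$. In a leg $(v,u)$ of two nodes, $u$ is the leaf and we always put $\bar x_u=M\bar y_u$.

For each even $j$ we add a one-node leg $w$ and a leg $(v,u)$, with

$$b_w=t_j,\quad \bar y_w=1,\quad \bar x_w=\Pi_j,$$

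$$b_v=t_0,\quad b_u=t_{2K},\quad \bar y_v=1,\quad \bar y_u=(j+\tfrac12)\omega,$$

$$\bar x_v=t_{2K}-\bar s-\Pi_j-(t_{2K}-t_j)\bar y_u .$$

For each constraint (9) we put $\lambda=t_j-t_i$ and add a leg $(v,u)$, with

$$b_v=t_i,\quad b_u=t_l,\quad \bar y_v=(i+l-j-\tfrac12)\omega,\quad \bar y_u=(j-i+1)\omega,$$

$$\bar x_v=\delta+\Pi_i-\Pi_j+\Pi_l+\lambda(i+l)\omega-\lambda\bar y_v-(t_l-t_i)\bar y_u.\tag{10}$$

Here $\bar y_v>0$. We take $M>t_{2K}$ large enough that $\bar x_v\le M\bar y_v$ on all these legs.

**Lemma 10** *If $\bar z\in\operatorname{conv}(X)$, then (8)–(9) has a solution. Conversely, if (8)–(9) has a solution with $|\Delta_j|\le\omega/6$ for all $j$, then $\bar z\in\operatorname{conv}(X)$.*

**Proof:** Consider a point of $X$ with $y_0=0$. On the two legs added for an even $j$ it satisfies

$$x_w\ge(t_j-s)^+,\qquad x_v+(t_{2K}-t_j)y_u\ge t_{2K}-s-(t_j-s)^+ .\tag{11}$$

For the second inequality, note that its right-hand side is $t_{2K}-\max\{s,t_j\}$, and that $y_u=0$ forces $x_v\ge t_{2K}-s$.

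On the leg added for (9), we claim that

$$x_v+\lambda y_v+(t_l-t_i)y_u\ge\varphi(s),\tag{12}$$

where

$$\varphi(s)=(t_i-s)^+-(t_j-s)^++(t_l-s)^++\lambda\bigl(\mathbf 1[s<t_i]+\mathbf 1[s<t_l]\bigr).$$

If $s<t_i$, then $\varphi(s)=t_l-s+\lambda$, while $y_v=1$ and $x_v+(t_l-t_i)y_u\ge t_l-s$. If $t_i\le s<t_l$, then $\varphi(s)=\min\{t_l-t_i,\ t_l-s+\lambda\}$, the two terms being equal at $s=t_j$. In this case either $y_u=1$, or else $y_v=1$ and $x_v\ge t_l-s$. If $s\ge t_l$, then $\varphi(s)=0$. This proves (12).

Suppose that $\bar z$ is the expectation of a random point of $X$. Then $y_0=0$ with probability one. Put $\pi_j=E(t_j-s)^+-\Pi_j$. We have

$$(t_j-s)^+-(t_{j-1}-s)^+\le(t_j-t_{j-1})\mathbf 1[s<t_j],$$

with equality when $s$ is on the grid. Hence $\Pr(s<t_j)\ge j\omega+\Delta_j$. Taking expectations in (11) gives (8). Taking expectations in (12), and using this bound and (10), gives (9).

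Conversely let $\pi$ be a solution with $|\Delta_j|\le\omega/6$. Put $G_0=0$, $G_{2K+1}=1$, and $G_j=j\omega+\Delta_j$ for the other $j$. This sequence is increasing. Draw $\theta$ uniformly from $[0,1)$, and let $s=t_j$ when $G_j\le\theta<G_{j+1}$. Then $\Pr(s<t_j)=G_j$, and summation gives $E(t_j-s)^+=\Pi_j+\pi_j$. For $j=2K$ this says that $Es=\bar s$.

We complete $s$ to a random point of $X$. Put $x_0=y_0=0$, and $x_u=My_u$ in every leg $(v,u)$.

On the legs for an even $j$, put $y_w=y_v=1$ and $x_w=(t_j-s)^+$. If $\theta<(j+\frac12)\omega$, then $s\le t_j$, and we put $y_u=1$, $x_v=0$. Otherwise $s\ge t_j$, and we put $y_u=0$, $x_v=t_{2K}-s$. Equality holds in (11). Since $\pi_j=0$, the expectations on these legs agree with $\bar z$.

On the leg for (9), let

$$\theta_1=\tfrac12\omega-\Delta_l,\qquad \theta_2=(j+\tfrac12)\omega+\Delta_i+\Delta_l .$$

The bounds on $\Delta$ give $0\le\theta_1\le G_i\le G_j\le\theta_2\le G_{j+1}\le G_l$. We choose the variables as follows.

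| range of $\theta$ | $y_v$ | $y_u$ | $x_v$ |
|---|---|---|---|
| $[0,\theta_1)$ | 1 | 1 | $t_i-s$ |
| $[\theta_1,G_i)\cup[\theta_2,G_l)$ | 1 | 0 | $t_l-s$ |
| $[G_i,\theta_2)$ | 0 | 1 | 0 |
| $[G_l,1)$ | 0 | 0 | 0 |

Each row is feasible and satisfies (12) with equality. Moreover

$$Ey_v=G_i+G_l-\theta_2=\bar y_v,\qquad Ey_u=\theta_1+\theta_2-G_i=\bar y_u .$$

By (10), $\bar x_v-Ex_v$ equals the slack in (9). So $Ex_v\le\bar x_v\le M\bar y_v$. Replacing $x_v$ by a suitable convex combination of $x_v$ and $My_v$ preserves feasibility and gives $Ex_v=\bar x_v$. The resulting random point takes finitely many values and has expectation $\bar z$. □

### Encoding a Linear System

Let $R$ be the set of solutions $\xi\in[-1,1]^k$ of a system of linear inequalities with no zero rows. Let $N$ be $k$ plus the number of nonzero coefficients. For $0\le m\le k$, the dominant of the projection of $R$ on its first $m$ coordinates is

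$$R^{\uparrow}=\{\eta\in\mathbb R^m:\ \eta\ge(\xi_1,\dots,\xi_m)\text{ for some }\xi\in R\}.$$

The next result obtains this polyhedron, within a box, from $\operatorname{conv}(X)$ by fixing all variables except $m$ production variables.

**Theorem 11** *With $O(N)$ arithmetic operations one can construct a fan with $O(N)$ nodes and positive demands, a value of $M$, a point $z^0$, distinct nodes $v_1,\dots,v_m$ and a number $\gamma>0$ with the following property. For $\eta\in[-2,2]^m$, let $z(\eta)$ arise from $z^0$ by adding $\gamma\eta_i$ to $x_{v_i}$ for $i=1,\dots,m$. Then*

$$z(\eta)\in\operatorname{conv}(X)\iff\eta\in R^{\uparrow}.$$

**Proof:** Start from the given system, the bounds on $\xi$, and the rows $-\xi_i\ge-\eta_i$ for $i\le m$. We first bring it into a normal form.

Scale each row so that the absolute values of its coefficients sum to 1. Break up rows with more than three terms by introducing variables for their partial sums, writing each defining equation as two inequalities. Give every occurrence of a variable its own copy, and make the copies equal by a cycle of inequalities. Finally split terms into equal parts so that each row has exactly three terms.

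We obtain $O(N)$ rows of the form

$$\alpha_1\ell_1+\alpha_2\ell_2+\alpha_3\ell_3\ge\kappa,\qquad\alpha_1,\alpha_2,\alpha_3>0,\tag{13}$$

where each *literal* $\ell$ is a variable or its negative. Each variable occurs a bounded number of times. The system is feasible exactly when $\eta\in R^\uparrow$, and it then has a solution with all variables in $[-1,1]$. The parameter $\eta_i$ occurs in one row only, which has $\kappa=-\eta_i$ and $\alpha_1=\alpha_2=\alpha_3=\frac13$.

Number the terms $1,\dots,K$, row by row. If term $r$ has coefficient $\alpha$ and the middle term of its row has coefficient $\alpha_2$, put $\tau_r=\alpha_2/\alpha$. Define the grid by

$$t_{2r-1}-t_{2r-2}=1,\qquad t_{2r}-t_{2r-1}=\tau_r .$$

Let $\varepsilon=\frac{\omega}{6}\min_r\tau_r$. Middle terms have $\tau_r=1$, so $\varepsilon\le\omega/6$. Write $\chi_r=\pi_{2r-1}$. Under (8) we have $\Delta_{2r-1}=\chi_r$ and $\Delta_{2r}=-\chi_r/\tau_r$.

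For each row (13), with terms $r,r+1,r+2$, impose (9) with $(i,j,l)=(2r,2r+1,2r+4)$ and $\delta=-\varepsilon\kappa/\alpha_2$. Since $t_j-t_i=1$, this reads

$$\alpha_1\chi_r+\alpha_2\chi_{r+1}+\alpha_3\chi_{r+2}\ge\varepsilon\kappa.\tag{14}$$

For each pair of terms $r<r'$ with opposite literals, impose (9) with $(i,j,l)=(2r-1,2r,2r'-1)$ and $\delta=0$. This reads

$$(1+\tau_r)(\chi_r+\chi_{r'})\le0.\tag{15}$$

There are $O(N)$ constraints in all.

Suppose that (13) has a solution with all variables in $[-1,1]$. Let $\chi_r$ be $\varepsilon$ times the value of the literal in term $r$. Then (14) and (15) hold, and $|\Delta_j|\le\omega/6$ for all $j$.

Conversely suppose that $\chi$ satisfies (14) and (15). By (15), each variable can be given a value $\xi$ with $\chi_r\le\varepsilon\xi\le-\chi_{r'}$ for all its positive occurrences $r$ and negative occurrences $r'$. The literal in each term $r$ is then at least $\chi_r/\varepsilon$, so (14) implies (13).

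By Lemma 10, the associated point $\bar z$ lies in $\operatorname{conv}(X)$ exactly when $\eta\in R^\uparrow$. The fan does not depend on $\eta$. By (10), $\eta_i$ enters $\bar z$ only as a summand $3\varepsilon\eta_i$ of one production variable $\bar x_{v_i}$. We take $\gamma=3\varepsilon$, let $z^0$ be the point $\bar z$ for $\eta=0$, and choose $M$ large enough for $\eta=(2,\dots,2)$. The numbers $\Pi_j$ satisfy $\Pi_j-\Pi_{j-1}=j\omega(t_j-t_{j-1})$, so all data are computed with $O(N)$ operations. □

**Corollary 12** *The following hold for fans with positive demands and $M$ large.*

*(a) For every positive vector $a\in\mathbb R^m$, some fan with $O(m)$ nodes has a facet in which the coefficients of $m$ production variables form a positive multiple of $a$.*

*(b) There are fans with $n\to\infty$ nodes and integer demands of value $O(n)$ having a facet in which two positive production coefficients have ratio $2^{\Omega(n)}$.*

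*(c) Feasibility of a linear system with variables in $[-1,1]$ reduces, with linearly many arithmetic operations, to testing membership in $\operatorname{conv}(X)$ for a fan.*

**Proof:** For (a), take $R=\{\xi\in[-1,1]^m:a^{\top}\xi\ge0\}$. Near $\eta=0$ the set $R^\uparrow$ is the half-space $a^{\top}\eta\ge0$. By Theorem 11 it is described there by substituting $z(\eta)$ into the finitely many facet-defining inequalities of $\operatorname{conv}(X)$. One of them must become a positive multiple of $a^{\top}\eta\ge0$.

For (b), take variables $\xi_1,\dots,\xi_m,\sigma_1,\dots,\sigma_m$ in $[-1,1]$ with

$$\sigma_1=\xi_1,\qquad 2\sigma_i=\sigma_{i-1}+\xi_i\quad(2\le i\le m),\qquad\sigma_m\ge0 .$$

Near $0$ the set $R^\uparrow$ is the half-space $\eta_1+\sum_{i\ge2}2^{i-2}\eta_i\ge0$. As in (a), some facet has production coefficients in the ratio $2^{m-2}$, and $n=O(m)$. The numbers $\tau_r$ belong to a finite set of rationals that does not depend on $m$. Multiplying the demands and $M$ by a constant therefore makes the demands integers of value $O(n)$, and it leaves the ratio unchanged.

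Part (c) is the case $m=0$ of Theorem 11. □

The construction also applies to any tree having as many pairwise unrelated non-leaf nodes as the fan has legs. Start one leg at each of these nodes. Give the nodes preceding the legs small positive demands and $\bar x=\bar y=0$. Give all remaining nodes unit demands and $(\bar x,\bar y)=(M,1)$, increasing $M$ if necessary. The proof of Lemma 10 is unchanged. In particular arbitrary production coefficients occur, for suitable demands, on large regular trees of the kind used in the computations of [4].
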